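\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\bigO}{\mathcal O}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Tight Rates for Stochastic Frank-Wolfe with Gradient Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Gradient rescaling} makes the length of a Stochastic Frank-Wolfe (SFW) update proportional to the norm of the gradient. For a simplified form of this rule and large batches, \citet{Zimmer2022} showed that the product of the Frank-Wolfe gap and the gradient norm is $\bigO(N^{-1/4})$ after $N$ samples of a non-convex loss. We prove a stronger, diameter-free bound that covers the full rule, momentum and every batch size. On uniformly convex sets of power $q\ge2$ it improves the rate to $\bigO(N^{-q/(4q-4)})$ without knowledge of $q$. If the gradient does not vanish, this rate holds for the gap itself, so that strongly convex sets require $\bigO(\epsilon^{-2})$ samples instead of $\bigO(\epsilon^{-4})$. We give a matching lower bound for every $q$ and all randomized algorithms under bounded variance. On general sets, we show that unclipped gradient rescaling reduces the gap at the rate $T^{-1/3}$ in $T$ iterations, up from $T^{-1/4}$, and that no predetermined learning rate schedule does better.
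\end{abstract}

\section{Introduction}\label{sec:intro}
A Neural Network can be prepared for compression by confining its weights to a convex set whose extreme points are sparse or of low rank. The \emph{Stochastic Frank-Wolfe} (SFW) algorithm \citep{Frank1956,Reddi2016} fits this task, since it needs no projections and always moves towards such an extreme point. Its step size, however, is relative to the size of the feasible region. \citet{Pokutta2020} therefore introduced \emph{gradient rescaling}, which divides the update direction by its length and multiplies it by the norm of the gradient estimate.

\citet{Zimmer2022} found this rule to be important for both accuracy and robustness to pruning, and their main theorem supports it. For a smooth non-convex loss $L$ with bounded stochastic gradients, $T$ iterations with batch size $T$ give a random iterate $\theta$ with
\begin{equation}\label{eq:old}
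\E\,[\G(\theta)\norm{\nabla L(\theta)}]=\bigO(T^{-1/2})=\bigO(N^{-1/4}),
\end{equation}
where $\G$ is the Frank-Wolfe gap and $N=T^2$ counts samples. The theorem omits the division by the length of the direction and allows neither momentum nor small batches. For the gap itself it implies only the rate $T^{-1/4}$.

We show that the omitted division is useful. It allows us to replace the diameter of the feasible region by a local radius, which is small near stationary points at which the region is curved and the gradient is non-zero. This leads to rates below $N^{-1/4}$, the best rate we know of for any variant of SFW under smoothness and bounded variance.

\paragraph{Contributions.} We prove four results, which Table~\ref{tab:rates} compares with earlier bounds.
\begin{enumerate}
\item On every compact convex set, \eqref{eq:old} holds for a stronger criterion, with constants that do not involve the diameter. This covers the full rule with momentum and any batch size, including one.
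\item On uniformly convex sets of power $q$, the rate improves to $N^{-q/(4q-4)}$, and we prove that this is minimax optimal for each $q\ge2$. The rule needs clipping only if the gradient can vanish or the noise is unbounded.
\item On the $k$-support norm balls of \citet{Zimmer2022}, the gap is $\bigO(N^{-1/2})$ when weighted by the separation of the $k$ leading components of the gradient.
\item On general sets, the exact worst-case rate of unclipped gradient rescaling without momentum is $T^{-1/3}$ for the gap. Clipping restores $T^{-1/2}$.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Cost of reaching $\E\,\G\le\epsilon$. The last row assumes a non-vanishing gradient. Without that assumption it holds for the criterion in \eqref{eq:old}.}
\label{tab:rates}
\smallskip
\begin{tabular}{llll}
\toprule
Result & Feasible region & Samples & Iterations\\
\midrule
\citet{Zimmer2022}, unclipped & any & $\epsilon^{-8}$ & $\epsilon^{-4}$\\
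Theorem~\ref{thm:third}, unclipped & any & $\epsilon^{-5}\log(1/\epsilon)$ & $\epsilon^{-3}$ (tight for the rule)\\
\midrule
\citet{Reddi2016}, no rescaling & any & $\epsilon^{-4}$ & $\epsilon^{-2}$\\
Theorem~\ref{thm:main}, clipped & any & $\epsilon^{-4}$ & $\epsilon^{-2}$\\
Corollary~\ref{cor:uc} & power $q$ & $\epsilon^{-4+4/q}$ (optimal) & $\epsilon^{-2+2/q}$ (optimal)\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Work.}
For non-convex losses, \citet{LacosteJulien2016} proved the rate $T^{-1/2}$ with exact gradients and \citet{Reddi2016} the rate $N^{-1/4}$ with large batches. Momentum removes the need for large batches \citep{Mokhtari2020,Pethick2025a}, and this analysis has been extended to heavy-tailed noise \citep{Hubler2026}. Variance reduction achieves $N^{-1/3}$ under additional smoothness of the sampled losses \citep{Yurtsever2019,Zhang2020}, which we do not assume. \citet{Buzaglo2026} showed that zero-respecting algorithms cannot beat $N^{-1/4}$ on general sets. With projections, the gradient mapping admits a diameter-free bound of this order \citep{Ghadimi2016}. Clipping was combined with linear minimization by \citet{Pethick2025b}.

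Curved sets are known to accelerate Frank-Wolfe for convex losses \citep{Garber2015,Kerdreux2021}, and we use the scaling inequality from that literature. The closest non-convex result is due to \citet{RectorBrooks2019}, who obtain the rate $1/T$ on strongly convex sets with exact gradients and line search. Our bound on the momentum error follows \citet{Cutkosky2020}. Our minimax lower bound builds on the chain functions of \citet{Carmon2020} and on the noisy oracle and hidden directions of \citet{Arjevani2023}. What we add to these is a chain with two levels that stays in the flat part of a curved set.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:method} introduces the step size rule and the new criterion. The results are stated in Section~\ref{sec:results} and discussed in Section~\ref{sec:discussion}. The appendix contains all proofs.

\section{Preliminaries}\label{sec:prelim}
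All norms are Euclidean, $[x]_i$ is the $i$-th coordinate of $x$, and $t_+=\max\{t,0\}$. The set $\C\subset\R^n$ is compact and convex with diameter $D$.

\paragraph{Constrained stochastic optimization.}
We minimize a loss $L$ over $\C$, starting from $\theta_0\in\C$, and write $h_0=L(\theta_0)-\min_\C L$. Throughout, $\nabla L$ is $M$-Lipschitz on $\C$, and $G$ is an upper bound on $\norm{\nabla L}$ over $\C$. A sample at $\theta$ is a vector $\tilde g(\theta,\omega)$, with $\omega$ drawn independently each time, such that
\begin{equation}\label{eq:oracle}
\E\,\tilde g(\theta,\omega)=\nabla L(\theta),\qquad \E\norm{\tilde g(\theta,\omega)-\nabla L(\theta)}^2\le\sigma^2 .
\end{equation}
We speak of \emph{bounded samples} if also $\norm{\tilde g}\le G$. This is the assumption of \citet{Zimmer2022}, and it allows $\sigma=G$. A \emph{linear minimization oracle} (LMO) returns a minimizer of a linear function over $\C$. The \emph{Frank-Wolfe gap} is
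\[
\G(\theta)=\max_{v\in\C}\ip{\nabla L(\theta)}{\theta-v}.
\]

\paragraph{Feasible regions.}
For $\alpha>0$ and $q\ge2$, we call $\C$ \emph{$(\alpha,q)$-uniformly convex} if, for all $x,y\in\C$, it contains the ball of radius $\alpha\norm{x-y}^q$ around $(x+y)/2$. The case $q=2$ is strong convexity. For $1<p<\infty$, the $L_p$-balls are examples with $q=\max\{p,2\}$.

By a \emph{$k$-support norm ball} we mean the convex hull of all $k$-sparse points of norm at most $\tau$. Here $k$-sparse may mean at most $k$ non-zero entries, at most $k$ non-zero groups of a fixed partition, or rank at most $k$. Accordingly, let $s_1(g)\ge s_2(g)\ge\dots$ be the absolute entries, group norms or singular values of $g$, padded with zeros, and let $g_{(k)}$ be a truncation of $g$ to its $k$ largest components. In all three cases $\min_{v\in\C}\ip gv=-\tau\norm{g_{(k)}}$, which for $g\ne0$ is attained at $-\tau g_{(k)}/\norm{g_{(k)}}$ \citep[Section~3]{Zimmer2022}.

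\section{Methodology: Replacing the Diameter by a Local Radius}\label{sec:method}

\subsection{A common form of the rescaling rules}
Let $\nabla_t$ be the mean of $b$ samples at $\theta_t$. Given a momentum parameter $\rho\in(0,1]$, set $m_0=\nabla_0$ and $m_t=(1-\rho)m_{t-1}+\rho\nabla_t$. Given a learning rate $\eta>0$, a clipping threshold $c>0$ and a floor $\kappa\in[0,D]$, we iterate
\begin{equation}\label{eq:alg}
\begin{gathered}
v_t\in\argmin_{v\in\C}\ip{m_t}{v},\qquad w_t=\min\{\norm{m_t},c\},\\
\gamma_t=\min\Big\{1,\frac{\eta w_t}{\max\{\norm{v_t-\theta_t},\kappa\}}\Big\},\qquad
\theta_{t+1}=\theta_t+\gamma_t(v_t-\theta_t)
\end{gathered}
\end{equation}
for $0\le t<T$. If $v_t=\theta_t$, the iterate does not move. This uses $T$ LMO calls and $N=bT$ samples.

For bounded samples the threshold $c=G$ is never active. In that case $\kappa=0$ is the gradient rescaling of \citet{Pokutta2020}. The choice $\kappa=D$, $\rho=1$ and $\eta G\le D$ gives $\gamma_t=(\eta/D)\norm{\nabla_t}$, the rule analyzed by \citet{Zimmer2022}. We abbreviate
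\[
\lambda=\eta c,\qquad \mu=\max\{\lambda,\kappa\},
\]
and note that no step is longer than $\lambda$.

\subsection{A stronger notion of stationarity}
Define the \emph{descent radius} and the \emph{slope} at $\theta\in\C$ by
\[
r(\theta)=\max\{\norm{x-\theta}: x\in\C,\ \ip{\nabla L(\theta)}{x-\theta}\le0\},\qquad
S(\theta)=\frac{\G(\theta)}{\max\{r(\theta),\mu\}} .
\]
We have $S\le\norm{\nabla L}$ and $\G\le\max\{D,\mu\}\,S$, so a bound on the slope implies a bound on the gap. The algorithm observes
\[
\hat S_t=\frac{\ip{m_t}{\theta_t-v_t}}{\max\{\norm{v_t-\theta_t},\mu\}}\in[0,\norm{m_t}].
\]
Ratios of this kind are familiar from the analysis of short steps with exact gradients \citep[e.g.][]{LacosteJulien2015}. With noise there is a difficulty: a small error in $m_t$ can move $v_t$ a long way. Defining $r$ through all descent points, and not through the LMO output alone, overcomes it.

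\begin{lemma}\label{lem:stable}
For every $t$ we have $S(\theta_t)\le\hat S_t+3\norm{m_t-\nabla L(\theta_t)}$.
\end{lemma}

The geometry of $\C$ enters only through the next lemma, whose first part is the scaling inequality of \citet{Kerdreux2021} applied to all descent points. For a $k$-support norm ball and $g=\nabla L(\theta)$, define the \emph{separation}
\[
\pi(\theta)=\Big(1-\frac{s_{k+1}(g)}{s_k(g)}\Big)\frac{\norm{g_{(k)}}}{2\tau},\qquad\text{with }0/0=0 .
\]

\begin{lemma}\label{lem:geometry}
(i) If $\C$ is $(\alpha,q)$-uniformly convex, then $\alpha\norm{\nabla L(\theta)}\,r(\theta)^q\le\G(\theta)$.
(ii) If $\C$ is a $k$-support norm ball, then $\pi(\theta)\,r(\theta)^2\le4\G(\theta)$.
\end{lemma}

\section{Convergence Results}\label{sec:results}
Unless stated otherwise, the output $\theta_a$ is drawn uniformly from the $\lceil T/2\rceil$ iterates with the smallest values of $w_t\hat S_t$. This needs no further samples or LMO calls, and it gives bounds on second moments.

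\subsection{Arbitrary feasible regions}
\begin{theorem}[Diameter-free convergence]\label{thm:main}
Let $1\le b\le T$ and $\beta,c>0$. Run \eqref{eq:alg} with $\rho=\sqrt{b/T}$ and $\eta=\beta\rho N^{-1/4}/c$, and put $Q(\theta)=\min\{1,\norm{\nabla L(\theta)}/c\}\,S(\theta)$. Then
\[
\big(\E\,Q(\theta_a)^2\big)^{1/2}\le\Big(\frac{2h_0}{\beta}+8M\beta+12\sigma\Big)N^{-1/4}.
\]
The same bound holds for $\E\,Q$ at an iterate drawn uniformly from $\theta_0,\dots,\theta_{T-1}$.
\end{theorem}

A version for arbitrary $\eta$ and $\rho$ is proved in Appendix~\ref{app:upper}. For $c=G$ the criterion reads
\[
Q=\frac{\G\,\norm{\nabla L}}{G\max\{r,\mu\}} .
\]
Thus $\kappa=D$ and $b=T$ recover \eqref{eq:old}, while $\kappa=0$ replaces $D$ by $\max\{r(\theta_a),\lambda\}$.

Since $S\le\norm{\nabla L}$, we always have $S\le Q+c/4$. If $\norm{\nabla L}\ge\nu$, we also have $S\le\max\{1,c/\nu\}\,Q$. Consequently
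\begin{equation}\label{eq:slope}
\E\,S(\theta_a)^2=\bigO(N^{-1/2})
\end{equation}
holds in each of the following two settings:
\begin{itemize}
\item[(a)] $c=N^{-1/4}$, with no further assumption;
\item[(b)] $c$ is fixed, for instance $c=G$, and $\norm{\nabla L}\ge\nu>0$ on $\C$.
\end{itemize}

\subsection{Faster rates: uniformly convex sets}
\begin{corollary}\label{cor:uc}
Let $\C$ be $(\alpha,q)$-uniformly convex. Use the parameters of Theorem~\ref{thm:main} with $\kappa=0$, in setting (a) or (b). Then
\[
\E\big[\G(\theta_a)\norm{\nabla L(\theta_a)}^{1/(q-1)}\big]=\bigO\big(N^{-q/(4q-4)}\big).
\]
In particular, this rate holds for $\E[\G(\theta_a)\norm{\nabla L(\theta_a)}]$, and for $\E\,\G(\theta_a)$ if $\norm{\nabla L}\ge\nu>0$ on $\C$.
\end{corollary}

The parameters depend on neither $\alpha$ nor $q$. The rate is faster than $N^{-1/4}$ for all $q$, and for $q<4$ it is faster than the rate $N^{-1/3}$ of variance-reduced methods. No algorithm can improve on it, even with projections and exact loss values.

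\begin{theorem}[Minimax optimality]\label{thm:minimax}
For each $q\ge2$ there are constants $\alpha,C>0$ such that for every $N\ge1$ there is an $(\alpha,q)$-uniformly convex set $\C$ with $D\le4$ and the following property. Consider any randomized algorithm that knows $\C$, observes $L$ and one sample at each of $N$ adaptively chosen points of $\C$, and returns $\hat\theta\in\C$. Then there are a loss and an oracle satisfying \eqref{eq:oracle}, with $M,G,h_0,\sigma\le C$ and $\norm{\nabla L}\ge1$ on $\C$, for which
\[
\E\,\G(\hat\theta)\ge C^{-1}N^{-q/(4q-4)} .
\]
For exact gradients, the same statement holds with the exponent $-q/(2q-2)$.
\end{theorem}

On strongly convex sets, even the simplified rule attains the square of the rate \eqref{eq:old}, provided that its learning rate is matched to the curvature.

\begin{proposition}\label{prop:square}
Let $\C$ be $(\alpha,2)$-uniformly convex and let the samples be bounded. Take $\rho=1$, $b=T$ and $\gamma_t=\tilde\eta\norm{\nabla_t}$ with $0<\tilde\eta\le\min\{\alpha/(2M),1/G\}$. Then an iterate $\theta$ drawn uniformly from $\theta_0,\dots,\theta_{T-1}$ satisfies
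\[
\E[\G(\theta)\norm{\nabla L(\theta)}]\le\frac1T\Big(\frac{8h_0}{\tilde\eta}+\Big(\frac4{M\tilde\eta}+4D+\frac1\alpha\Big)\sigma^2\Big).
\]
\end{proposition}

\subsection{Faster rates: $k$-support norm balls}
These balls generally have flat faces, but Lemma~\ref{lem:geometry} needs curvature only at the output. Let $d_k(\theta)=\norm{\theta-\theta_{(k)}}$ be the distance from $\theta$ to its pruned or rank-truncated version.

\begin{corollary}\label{cor:ksupport}
Let $\C$ be a $k$-support norm ball. Use the parameters of Theorem~\ref{thm:main} with $\kappa=0$, in setting (a) or (b). Then
\[
\E[\pi(\theta_a)\,\G(\theta_a)]=\bigO(N^{-1/2}),\qquad \E[\pi(\theta_a)\,d_k(\theta_a)]=\bigO(N^{-1/4}).
\]
\end{corollary}

Where $\pi$ is bounded below, both exponents are twice those that follow from the usual bound $\E\,\G=\bigO(N^{-1/4})$.

\subsection{The limits of learning rate schedules}
In setting (a) with $b=T$, the gap is $\bigO(T^{-1/2})$ on every feasible region. The next theorem shows that no schedule can take the place of clipping here, and it determines the rate that remains without it.

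\begin{theorem}[Exact rate without clipping]\label{thm:third}
Consider \eqref{eq:alg} with $\rho=1$, $w_t=\norm{\nabla_t}$ and any $\kappa\in[0,D]$.
\begin{itemize}
\item[(i)] Let the samples be bounded, $c=G$, $\eta=\beta T^{-1/3}$ for a fixed $\beta>0$, and $b\ge T^{2/3}\log(2T)$. The iterate with the smallest $\hat S_t$ has expected slope and expected gap $\bigO(T^{-1/3})$. The same holds for $b=T$.
\item[(ii)] Let $\C$ be the probability simplex in $\R^{3T+2}$ with any deterministic LMO, and replace $\eta$ by any sequence $\eta_0,\dots,\eta_{T-1}\ge0$. There are a starting vertex and a loss, with $M$, $G$ and $h_0$ bounded by an absolute constant, such that with exact gradients $\G(\theta_t)\ge T^{-1/3}/4$ for all $0\le t\le T$.
\end{itemize}
\end{theorem}

\section{Discussion and Outlook}\label{sec:discussion}
The two factors of gradient rescaling have different effects. Dividing by the length of the direction adapts SFW to the curvature of the feasible region, at the optimal rate for every power of uniform convexity. Multiplying by the gradient norm is harmless when that norm stays away from zero. Otherwise it costs a polynomial factor in the worst case, which clipping removes.

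The results have limits. On general sets we strengthen the criterion but not the exponent of $N^{-1/4}$, which Theorem~\ref{thm:minimax} shows to be optimal as $q\to\infty$. That theorem concerns high dimensions and bounded variance, so it leaves open whether bounded samples permit faster rates. Corollary~\ref{cor:ksupport} gives no gain where the $k$-th and $(k+1)$-th components of the gradient are equal and non-zero. Finally, we treat a single feasible region and do not analyze separate rescaling for each layer.

\appendix
\section{Appendix}

\subsection{Proofs of the geometric lemmas}
We drop the index $t$ and write $g=\nabla L(\theta)$.

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $\delta=\norm{m-g}$, $\bar r=\max\{r,\mu\}$ and $R=\norm{v-\theta}$, so that $\G=S\bar r$. We may assume $S>3\delta$. Let $u$ minimize $\ip g\cdot$ over $\C$. Then $\norm{u-\theta}\le\bar r$, and the choice of $v$ gives
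\[
\ip m{\theta-v}\ge\ip m{\theta-u}\ge(S-\delta)\bar r .
\]
It remains to bound $R$. Since $\ip m{v-\theta}\le0$, we have $\ip g{v-\theta}\le\delta R$. The point $x=(\G v+\delta Ru)/(\G+\delta R)\in\C$ therefore satisfies $\ip g{x-\theta}\le0$, and so
\[
\bar r\ge\norm{x-\theta}\ge\frac{\G R-\delta R\bar r}{\G+\delta R}.
\]
Substituting $\G=S\bar r$ yields $R\le\bar rS/(S-2\delta)$. The right-hand side is also at least $\mu$. Hence $\hat S\ge(S-\delta)(S-2\delta)/S\ge S-3\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Assume $g\ne0$, and let $x\in\C$ satisfy $\ip g{x-\theta}\le0$.

(i) The point $(\theta+x)/2-\alpha\norm{x-\theta}^qg/\norm g$ lies in $\C$. Inserting it into the definition of the gap gives $\G\ge\alpha\norm g\norm{x-\theta}^q$.

(ii) Put $\chi=1-s_{k+1}(g)/s_k(g)$ and $u=-\tau g_{(k)}/\norm{g_{(k)}}$. By the choice of $\chi$, the vector $(1-\chi)g_{(k)}$ is a truncation of $g-\chi g_{(k)}$ to its $k$ largest components. Hence $u$ also minimizes $\ip{g-\chi g_{(k)}}\cdot$ over $\C$. Using $\norm x\le\tau=\norm u$, we get
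\[
\G\ge\ip g{x-u}\ge\chi\ip{g_{(k)}}{x-u}=2\pi\ip u{u-x}\ge\pi\norm{x-u}^2 .
\]
This also applies to $x=\theta$, and the triangle inequality gives $\pi\norm{x-\theta}^2\le4\G$.
\end{proof}

\subsection{Convergence of the rescaled algorithm}\label{app:upper}
\subsubsection{Setting}
We consider \eqref{eq:alg} with arbitrary parameters and write
\[
g_t=\nabla L(\theta_t),\qquad \delta_t=\norm{m_t-g_t},\qquad \bar\delta^2=\frac1T\sum_{t<T}\E\,\delta_t^2 .
\]

\begin{lemma}\label{lem:descent}
We have $L(\theta_{t+1})\le L(\theta_t)-\eta w_t(\hat S_t-\delta_t-M\lambda/2)$.
\end{lemma}
\begin{proof}
The step has length at most $\eta w_t\le\lambda$, so smoothness gives
\[
L(\theta_{t+1})\le L(\theta_t)-\gamma_t\ip{m_t}{\theta_t-v_t}+\eta w_t\delta_t+\eta w_tM\lambda/2 .
\]
If $v_t\ne\theta_t$, then $\gamma_t=\eta w_t/\max\{\norm{v_t-\theta_t},\kappa,\eta w_t\}\ge\eta w_t/\max\{\norm{v_t-\theta_t},\mu\}$. If $v_t=\theta_t$, then $\hat S_t=0$. The claim follows in both cases.
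\end{proof}

The next estimate is standard \citep{Cutkosky2020}.

\begin{lemma}\label{lem:momentum}
We have $\bar\delta\le M\lambda(1-\rho)/\rho+\sigma\sqrt{(\rho+1/(\rho T))/b}$.
\end{lemma}
\begin{proof}
With $\xi_t=\nabla_t-g_t$, the recursion for $m_t$ unrolls to
\[
m_t-g_t=\sum_{j=1}^t(1-\rho)^{t-j+1}(g_{j-1}-g_j)+\Big[(1-\rho)^t\xi_0+\rho\sum_{j=1}^t(1-\rho)^{t-j}\xi_j\Big].
\]
The first sum has norm at most $M\lambda(1-\rho)/\rho$. The $\xi_j$ are martingale differences, so the bracket has second moment at most $((1-\rho)^{2t}+\rho)\sigma^2/b$. Average over $t$ and apply Minkowski's inequality.
\end{proof}

\subsubsection{Convergence Proofs}
\begin{theorem}\label{thm:general}
For all parameters,
\[
\big(\E\,Q(\theta_a)^2\big)^{1/2}\le\frac{2h_0}{\lambda T}+\frac{8M\lambda}{\rho}+8\sigma\sqrt{\frac{\rho+1/(\rho T)}{b}} .
\]
The right-hand side also bounds $\frac1T\sum_{t<T}\E\,Q(\theta_t)$.
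\end{theorem}
\begin{proof}
Let $\hat Q_t=w_t\hat S_t/c$ and $W_t=\min\{\norm{g_t},c\}$. We claim that $W_t\hat S_t\le w_t\hat S_t+c\delta_t$. If $\norm{m_t}\ge c$, this follows from $W_t\le w_t$. Otherwise it follows from $W_t\le w_t+\delta_t$ and $\hat S_t\le c$. Together with Lemma~\ref{lem:stable}, the claim gives
\begin{equation}\label{eq:transfer}
Q(\theta_t)\le\hat Q_t+4\delta_t .
\end{equation}
Summing Lemma~\ref{lem:descent}, dividing by $\lambda T$ and using $w_t\le c$ shows that, on every run,
\begin{equation}\label{eq:average}
\frac1T\sum_{t<T}\hat Q_t\le Z:=\frac{h_0}{\lambda T}+\frac{M\lambda}2+\frac1T\sum_{t<T}\delta_t .
\end{equation}
At least $T/2$ of the non-negative numbers $\hat Q_t$ are no smaller than $\hat Q_a$, so $\hat Q_a\le2Z$. Given the run, each index is selected with probability at most $2/T$, so $\E\,\delta_a^2\le2\bar\delta^2$. By \eqref{eq:transfer} and the inequalities of Minkowski and Jensen,
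\[
\big(\E\,Q(\theta_a)^2\big)^{1/2}\le\frac{2h_0}{\lambda T}+M\lambda+(2+4\sqrt2)\bar\delta .
\]
For the uniform average, \eqref{eq:transfer} and \eqref{eq:average} give the smaller bound $h_0/(\lambda T)+M\lambda/2+5\bar\delta$. Now apply Lemma~\ref{lem:momentum} and $2+4\sqrt2\le8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The parameters satisfy $\lambda T=\beta N^{1/4}$, $\lambda/\rho=\beta N^{-1/4}$, $1/(\rho T)\le\rho$ and $\rho/b=N^{-1/2}$. Insert these into Theorem~\ref{thm:general} and use $8\sqrt2\le12$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:uc} and~\ref{cor:ksupport}]
Here $\mu=\lambda\le\beta N^{-1/4}$. At each point, either $r\le\lambda$ and $\G=\lambda S$, or $r>\lambda$ and $\G=rS$.

For a uniformly convex set, the second case and Lemma~\ref{lem:geometry}(i) give $\alpha\norm{\nabla L}\G^{q-1}\le S^q$. In both cases, therefore,
\[
\G\norm{\nabla L}^{1/(q-1)}\le G^{1/(q-1)}\lambda S+\alpha^{-1/(q-1)}S^{q/(q-1)} .
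\]
As $q/(q-1)\le2$, Corollary~\ref{cor:uc} follows from \eqref{eq:slope} and Jensen's inequality.

For a $k$-support norm ball, the second case and Lemma~\ref{lem:geometry}(ii) give $\pi r\le4S$. In both cases, $\pi r\le\pi\lambda+4S$ and $\pi\G\le\pi\lambda S+4S^2$. We have $\pi\le G/(2\tau)$. Moreover $d_k\le r$, because $\ip{\nabla L(\theta)}\cdot$ has a $k$-sparse minimizer over $\C$ and $\theta_{(k)}$ is a nearest $k$-sparse point to $\theta$. Now apply \eqref{eq:slope}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:square}]
Write $\hat\G_t=\ip{m_t}{\theta_t-v_t}$ and $R_t=\norm{v_t-\theta_t}$. Lemma~\ref{lem:geometry}(i), applied to the linear loss with gradient $m_t$, gives $\alpha\norm{m_t}R_t^2\le\hat\G_t$. By smoothness and Young's inequality,
\[
L(\theta_{t+1})-L(\theta_t)\le-\gamma_t\hat\G_t+M\gamma_t^2R_t^2+\frac{\delta_t^2}{2M}\le-\frac{\tilde\eta}2\norm{m_t}\hat\G_t+\frac{\delta_t^2}{2M}.
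\]
Since $\E\,\delta_t^2\le\sigma^2/T$, we obtain $\sum_t\E[\norm{m_t}\hat\G_t]\le(2h_0+\sigma^2/M)/\tilde\eta$.

If $\norm{g_t}\le2\delta_t$, then $\norm{g_t}\G(\theta_t)\le4D\delta_t^2$. Otherwise $\norm{g_t}\le2\norm{m_t}$, and Lemma~\ref{lem:geometry}(i) gives
\[
\G(\theta_t)\le\hat\G_t+\delta_tr(\theta_t)\le\hat\G_t+\frac{\G(\theta_t)}2+\frac{\delta_t^2}{2\alpha\norm{g_t}} .
\]
In both cases $\norm{g_t}\G(\theta_t)\le4\norm{m_t}\hat\G_t+(4D+1/\alpha)\delta_t^2$. Take expectations and average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:third}(i)]
Let $t^*$ minimize $\hat S_t$, and put $\delta^*=\max_t\delta_t$ and $X=\hat S_{t^*}-\delta^*-M\eta G/2$. If $X>0$, then $w_t\ge\hat S_t\ge X$ for all $t$, and Lemma~\ref{lem:descent} gives $h_0\ge\eta TX^2$. Whatever the sign of $X$, Lemma~\ref{lem:stable} thus yields
\[
S(\theta_{t^*})\le\sqrt{h_0/(\eta T)}+M\eta G/2+4\delta^* .
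\]
The mean of $b$ independent centered vectors of norm at most $2G$ has norm at least $u$ with probability at most $2\exp(-bu^2/(8G^2))$ \citep[Theorem~3.5]{Pinelis1994}. Apply this conditionally at each step and take a union bound. Since $\delta^*\le2G$, we get $\E\,\delta^*\le G\sqrt{8\log(2T^2)/b}+2G/T$. All terms are $\bigO(T^{-1/3})$, and $\G\le\max\{D,\eta G\}S$.
\end{proof}

\subsection{The lower bound for uniformly convex sets}
We prove Theorem~\ref{thm:minimax}. In this subsection, $\lesssim$, $\gtrsim$ and $\bigO(\cdot)$ hide factors that depend only on $q$. Set
\[
J=\lceil N^{1/(2q-2)}\rceil,\qquad K=\lceil30J^{q-2}\rceil,\qquad p=1/(JK).
\]
For exact gradients, take $J=\lceil N^{1/(q-1)}\rceil$ and $p=1$ instead, with the same formula for $K$. In both cases $Np\le JK/8$, and it suffices to prove $\E\,\G(\hat\theta)\gtrsim J^{-q/2}$.

\subsubsection{A chain with two levels}
We use variables $\zeta=(a,z)$, with coarse coordinates $a\in\R^J$ and blocks of fine coordinates $z_1,\dots,z_J\in\R^K$. Completing block $j$ unlocks $a_j$, which in turn switches block $j$ off and block $j+1$ on. Write $u_{j,i}=\sqrt Kz_{j,i}$, and fix $a_0=5$ and $u_{j,0}=2$.

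Let $\Psi$ be a fixed smooth non-decreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
\[
A(t)=3\int_{-\infty}^t\Psi(s+2)\Psi(3-s)\,ds,\qquad B(t)=\int_{-\infty}^t\Psi(s-1)\Psi(5-s)\,ds .
\]
Both functions are non-decreasing. We have $0\le A\le15$ and $A(2)\ge9$, and
\begin{equation}\label{eq:push}
A'(t)-t\ge1\qquad\text{for all }t\le2 .
\end{equation}
Moreover $B'=0$ on $(-\infty,1]$ and $B'=1$ on $[2,4]$. Define
\begin{gather*}
H_j=\frac1K\sum_{i=1}^K\Psi(u_{j,i-1}-1)A(u_{j,i}),\qquad
\chi_j=\Psi(a_{j-1}-3)\,\Psi\Big(1-\sum_{i=j}^J(a_i-2)_+^2\Big),\\
P_0=\sum_{j=1}^J\chi_j\big(H_j+\Psi(H_j-8)A(a_j)\big).
\end{gather*}

As a function of $z_j$, the function $H_j$ is bounded, has non-negative partial derivatives of size $\bigO(K^{-1/2})$, and has a tridiagonal Hessian with bounded entries. The second factor of $\chi_j$ varies only where the sum inside it is at most one, so $\chi_j$ has a bounded and $\bigO(1)$-Lipschitz gradient. The same is then true of each summand of $P_0$.

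If $\chi_j>0$, then $a_{j-1}>3$ and $a_i<3$ for all $i\ge j$. Hence at most one $\chi_j$ is positive at any point. The others vanish there together with their gradients. It follows that $\nabla P_0$ is $\bigO(1)$-Lipschitz and that $\norm{\nabla P_0}\le C_0$ for an absolute constant $C_0$. Let
\[
P=P_0+(C_0+5)\sum_{j=1}^JB(a_j).
\]
Then $\nabla P$ is $\bigO(1)$-Lipschitz and $\norm{\nabla P}\lesssim\sqrt J$. The vector $\nabla_zP$ is supported in at most one block and has entries of size $\bigO(K^{-1/2})$.

\begin{lemma}\label{lem:chain}
If $a_J\le1$, then $\norm{\nabla_aP-a}\ge1$ or $\norm{\nabla_zP-z}\ge K^{-1/2}$.
\end{lemma}
\begin{proof}
If some $a_i$ lies in $[2,4]$, then $\partial_{a_i}P-a_i\ge(C_0+5)-C_0-4=1$. Otherwise, let $j-1\in\{0,\dots,J-1\}$ be the last index with $a_{j-1}>4$. Then $a_i<2$ for all $i\ge j$, so $\chi_j=1$ near the point.

If $u_{j,i}\ge2$ for all $i$, then $H_j\ge9$, and \eqref{eq:push} gives $\partial_{a_j}P-a_j\ge A'(a_j)-a_j\ge1$. If not, take the first $i$ with $u_{j,i}<2$. All contributions to $\partial_{z_{j,i}}P$ are non-negative, and $\Psi(u_{j,i-1}-1)=1$. Thus $\partial_{z_{j,i}}P-z_{j,i}\ge K^{-1/2}(A'(u_{j,i})-u_{j,i})\ge K^{-1/2}$.
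\end{proof}

\subsubsection{The feasible region and the loss}
Let $d$ be large. The variable $x=(x^a,x^z)$ consists of one vector $x_\iota\in\R^d$ for each coordinate $\iota$ of $\zeta=(a,z)$. With one more real variable $y$, set
\[
\phi(x)=\norm{x^a}^2+\norm{x^z}^q,\qquad \C=\{(x,y):\phi(x)+|y|\le1\}.
\]
This set is compact and convex, and $D\le4$.

To check uniform convexity, take $(x,y),(x',y')\in\C$ with midpoint $(\bar x,\bar y)$, and let $\Sigma=1-\phi(\bar x)-|\bar y|$. For Euclidean vectors and $s\ge2$, Clarkson's inequality states that $\norm{\frac{v+v'}2}^s+\norm{\frac{v-v'}2}^s\le\frac12(\norm v^s+\norm{v'}^s)$. It gives $\Sigma\ge(\norm{x-x'}/4)^q$. The function $\phi$ is $\bigO(1)$-Lipschitz within distance one of $\C$, and $\max\{|y|,|y'|\}=|\bar y|+|y-y'|/2$. Hence also $\Sigma\ge|y-y'|/2-C_1\norm{x-x'}$ for some $C_1\lesssim1$. Use the first bound if $|y-y'|\le4C_1\norm{x-x'}$ and the second otherwise. This gives $\Sigma\gtrsim\norm{(x,y)-(x',y')}^q$. By Lipschitz continuity, $\C$ contains a ball of radius $\gtrsim\Sigma$ around the midpoint, as required.

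Draw independent uniform unit vectors $e_\iota\in\R^d$, and let $U\zeta=(\zeta_\iota e_\iota)_\iota$. This map is an isometric embedding. Let $r_0=\beta_0/\sqrt J$, where the absolute constant $\beta_0\in(0,1/4]$ is so small that $r_0\norm{\nabla P}\le1/8$. With $\zeta(x)=U^\top x/r_0$, define
\[
F(x)=\tfrac12\norm x^2-r_0^2P(\zeta(x)),\qquad L(x,y)=F(x)+y-\phi(x).
\]
Then $\nabla F(x)=x-r_0U\nabla P(\zeta(x))$. On $\C$ we have $M,G,h_0\lesssim1$ and $\norm{\nabla L}\ge\partial_yL=1$.

\begin{lemma}\label{lem:largegap}
If $(x,y)\in\C$ and $\zeta(x)$ has $a_J\le1$, then $\G(x,y)\gtrsim r_0^q$.
\end{lemma}
\begin{proof}
If $\phi(x')\le1$, then $(x',\phi(x')-1)\in\C$. Since $y\ge\phi(x)-1$, it follows that
\begin{equation}\label{eq:bregman}
\G(x,y)\ge\ip{\nabla F(x)}{x-x'}-\big[\phi(x')-\phi(x)-\ip{\nabla\phi(x)}{x'-x}\big].
\end{equation}
The bracket is $\bigO(\norm{x-x'}^2)$.

If $\norm x\ge1/4$, then $\ip{\nabla F(x)}x\ge\norm x/8$. Moving towards the origin by a small constant distance gives $\G\gtrsim1$. Assume now that $\norm x<1/4$, so that every $x'$ within distance $1/4$ of $x$ is admissible. If $\norm{\nabla F(x)}\ge r_0$, moving along $-\nabla F(x)$ by a small multiple of $r_0$ gives $\G\gtrsim r_0^2\ge r_0^q$.

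Finally, let $\norm{\nabla F(x)}<r_0$. Since $U^\top\nabla F=r_0(\zeta-\nabla P)$, Lemma~\ref{lem:chain} gives $\norm{\nabla_{x^z}F}\ge r_0K^{-1/2}\gtrsim r_0^{q-1}$. Also $\norm{x^z}\le r_0+r_0\norm{\nabla_zP}\lesssim r_0$. Move only $x^z$, by a distance $s\le r_0$ along $-\nabla_{x^z}F$. The Hessian of $\norm\cdot^q$ is $\bigO(r_0^{q-2})$ on this segment. In \eqref{eq:bregman}, the first term is therefore $\gtrsim sr_0^{q-1}$ and the bracket is $\lesssim s^2r_0^{q-2}$. Take $s$ to be a small multiple of $r_0$.
\end{proof}

\subsubsection{The oracle and the proof of Theorem~\ref{thm:minimax}}
Call $a_j$ \emph{large} if $a_j>1$, and $z_{j,i}$ \emph{large} if $u_{j,i}>1$. At a query, let $i_j\ge0$ be the last index with $u_{j,i_j}>1$. The oracle draws $\xi\sim\mathrm{Bernoulli}(p)$. It forms $\tilde\nabla P$ from $\nabla P$ by multiplying the entries of the coordinates $z_{j,i_j+1}$, where these exist, by $\xi/p$. It returns
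\[
\big(x-r_0U\tilde\nabla P-\nabla\phi(x),\ 1\big).
\]
This is unbiased. At most one non-zero entry is modified, so the variance is $\lesssim r_0^2(1-p)/(Kp)\lesssim1$, and it is zero for $p=1$.

Treat the output as query $N+1$. Say that a coordinate is \emph{discovered} once its entry of $\tilde\nabla P$ has been non-zero in some reply. Let $\mathcal E$ be the event that, at every query, all large coordinates were discovered by earlier replies.

We first show that $\mathbb P(\mathcal E)\ge3/4$ for large $d$. Fix a coordinate $\iota$ and condition on all randomness other than $e_\iota$. Before $\iota$ is discovered, replies and loss values depend on $e_\iota$ only through the products $\ip{e_\iota}{x_\iota}$. Orthonormalize the queried vectors $x_\iota$ in order, up to and including the query that discovers $\iota$, if there is one. Given the earlier products, the part of $e_\iota$ orthogonal to the earlier vectors has a rotation-invariant law in a space of dimension at least $d-N$. The projection of $e_\iota$ onto the span of all these vectors thus has expected squared norm at most $(N+1)/(d-N)$. Since $\norm{x_\iota}\le1$, the coordinate can be large at one of these queries only if the projection has norm above $r_0/\sqrt K$. Markov's inequality and a union bound over $\iota$ prove the claim, for a choice of $d$ that depends only on $N$ and $q$.

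Now assume $\mathcal E$. An undiscovered $z_{j,i}$ is not large, so its partial derivative vanishes unless $\chi_j>0$ and $u_{j,i-1}>1$. By induction, the discovered coordinates of each block form an initial segment, and a newly discovered one has index $i_j+1$. Each reply therefore discovers at most one fine coordinate, and only if $\xi=1$. For $j>1$, a discovery in block $j$ requires $a_{j-1}$ to have been discovered, because $\chi_j>0$ forces $a_{j-1}>3$.

An undiscovered $a_j$ has a non-zero partial derivative only if $H_j>8$. This requires more than $8K/15-1\ge K/2$ large, hence discovered, coordinates in block $j$. Altogether, discovering $a_J$ takes at least $JK/2$ draws with $\xi=1$. The expected number of such draws is $Np\le JK/8$, so that many occur with probability at most $1/4$.

With probability at least $1/2$, the output therefore has $a_J\le1$. Lemma~\ref{lem:largegap} gives $\E\,\G(\hat\theta)\gtrsim r_0^q\gtrsim J^{-q/2}$ on average over $U$, and hence for some fixed $U$. \qed

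\subsection{The lower bound for predetermined schedules}
We prove Theorem~\ref{thm:third}(ii). All constants in this subsection are absolute, and $\epsilon=T^{-1/3}$. We construct iterates, gradients and values, and then apply the following consequence of the extension theorem of \citet{Wells1973} and \citet{LeGruyer2009}.

\begin{lemma}\label{lem:whitney}
Suppose that finitely many triples $(\theta_t,g_t,f_t)\in\R^n\times\R^n\times\R$ satisfy
\[
\norm{g_t-g_j}\le\Lambda\norm{\theta_t-\theta_j},\qquad |f_t-f_j-\ip{g_j}{\theta_t-\theta_j}|\le\Lambda\norm{\theta_t-\theta_j}^2
\]
for all $t,j$. Then some $L:\R^n\to\R$ with $5\Lambda$-Lipschitz gradient has $L(\theta_t)=f_t$ and $\nabla L(\theta_t)=g_t$ for all $t$.
\end{lemma}

A gradient component normal to the simplex changes the step size but not the gap. We make this component large when the learning rate is large and small otherwise.

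\paragraph{The normal component.}
Let $\bar\eta_t=\min\{\eta_t,1\}$ and $A_t=\sum_{j<t}\bar\eta_j$. Split $\{0,\dots,T-1\}$ into consecutive blocks, closing a block as soon as its sum of $\bar\eta_t$ reaches $1$. Every block has sum below $2$. Call a block \emph{fast} if its sum of $\bar\eta_t^2$ is at least $\epsilon$, and \emph{slow} otherwise. By Cauchy--Schwarz, every slow block except possibly the last contains more than $1/\epsilon$ times. There are thus at most $\epsilon T+1$ slow blocks. Define
\[
s_t=\max\big(\{\epsilon\}\cup\{e^{-|A_t-A_j|}: j\text{ lies in a fast block}\}\big)\quad(t\le T),\qquad p_t=\bar\eta_ts_t\quad(t<T).
\]
We have $s_t=1$ in fast blocks and $\eta_t<1$ in slow blocks, so $p_t=\min\{1,\eta_ts_t\}$. Since $|\log s_{t+1}-\log s_t|\le\bar\eta_t\le1$, we also have $|s_{t+1}-s_t|\le2p_t$.

We claim that there is a constant $C_2$ such that every interval $I$ of times satisfies
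\begin{equation}\label{eq:budget}
\epsilon\sum_{t\in I}p_t\le C_2+C_2\sum_{t\in I}p_t^2 .
\end{equation}
Suppose that $I$ meets the blocks $i_1,\dots,i_2$, and let $n_I$ count the fast blocks strictly between $i_1$ and $i_2$. Then $\sum_Ip_t^2\ge\epsilon n_I$. For $t$ in block $i$,
\[
s_t\le\epsilon\,\mathbf 1[i\text{ is slow}]+\sum_{i'\text{ fast}}e^{1-|i-i'|}.
\]
Sum this over $i_1\le i\le i_2$. Each fast $i'$ strictly between $i_1$ and $i_2$ contributes $\bigO(1)$, and all other $i'$ together contribute $\bigO(1)$. Hence $\sum_Ip_t\le2\epsilon(\epsilon T+1)+\bigO(n_I+1)$. Multiplying by $\epsilon$ and using $\epsilon^3T=1$ proves \eqref{eq:budget}.

\paragraph{The iterates.}
Index the $n=3T+2$ coordinates by $-1,0,\dots,3T$, and let $\theta_0$ be the vertex with index $-1$. For $u\in[0,3T]$, let $\psi(u)$ be the probability vector with entries $[\psi(u)]_i=(1-|u-i|)_+$. The map $\psi$ is $\sqrt2$-Lipschitz. With $a_t=\sum_{j<t}\gamma_j$, run the algorithm on the vectors
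\[
g_t=-\epsilon\,\psi(3a_t)-s_t\mathbf 1/\sqrt n .
\]
Then $s_t\le\norm{g_t}\le2s_t$, and $v_t$ is supported on indices within $1/2$ of $3a_t$.

Write $\theta(E)=\sum_{i\in E}[\theta]_i$. Let $\xi\ge0$, and let $E$ consist of non-negative indices $i\ge3a_t-\xi$. Only steps $j$ with $a_t-a_j\le(2\xi+1)/6$ can have put mass on $E$, so
\begin{equation}\label{eq:mass}
\theta_t(E)\le(2\xi+1)/6 .
\end{equation}
For $\xi=1$ this shows that $\theta_t$ has mass at most $1/2$ on the support of $\psi(3a_t)$. The largest entry of $\psi(3a_t)$ is at least $1/2$, so $\ip{\psi(3a_t)}{v_t-\theta_t}\in[1/4,1]$. In particular $1/4\le\norm{v_t-\theta_t}\le\sqrt2$, and
\begin{equation}\label{eq:gapstep}
\Gamma_t:=\ip{g_t}{\theta_t-v_t}\in[\epsilon/4,\epsilon],\qquad p_t/2\le\gamma_t\le8p_t .
\end{equation}

\paragraph{Distances between iterates.}
Fix $j<t$ and let $\Delta=\min\{1,a_t-a_j\}$. We show that
\begin{equation}\label{eq:separation}
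\norm{\theta_t-\theta_j}\ge\Delta/10 .
\end{equation}
Assume $\Delta>0$, and let $l\in[j,t)$ be the last time with $a_t-a_l\ge\Delta$. Let $E$ be the union of the supports of $v_l,\dots,v_{t-1}$. The support of $v_l$ has at most two elements, and the other supports lie in $(3a_t-7/2,3a_t+1/2]$. Hence $|E|\le6$. By \eqref{eq:mass} at time $j$ with $\xi=1/2$, we have $\theta_j(E)\le1/3$. The update rule gives
\[
1-\theta_t(E)\le e^{-\Delta}(1-\theta_l(E)).
\]
If $\Delta=1$, then $\theta_t(E)-\theta_j(E)\ge1-1/e-1/3\ge1/4$. If $\Delta<1$, then $a_l=a_j$ and thus $\theta_l=\theta_j$, so $\theta_t(E)-\theta_j(E)\ge\frac23(1-e^{-\Delta})\ge\Delta/4$. Cauchy--Schwarz and $4\sqrt6<10$ give \eqref{eq:separation}.

\paragraph{The loss.}
Set $f_0=0$ and $f_{t+1}=\min\{0,\ f_t-\gamma_t\Gamma_t+8C_2p_t^2\}$. If $j\le t$ is the last time with $f_j=0$, then \eqref{eq:gapstep} and \eqref{eq:budget} give
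\[
0\ge f_t\ge8\sum_{l=j}^{t-1}(C_2p_l^2-\epsilon p_l)\ge-8C_2 .
\]
For consecutive times we have
\[
0\le f_{t+1}-f_t-\ip{g_t}{\theta_{t+1}-\theta_t}\le32C_2\gamma_t^2,\qquad
\norm{g_{t+1}-g_t}\le3\sqrt2\,\gamma_t+2p_t\le9\gamma_t .
\]
Let $j<t$ and $\Delta$ be as above. If $a_t-a_j\le1$, summing these bounds gives $\norm{g_t-g_j}\le9\Delta$ and
\[
|f_t-f_j-\ip{g_j}{\theta_t-\theta_j}|\le\sum_{l=j}^{t-1}\big(32C_2\gamma_l^2+\sqrt2\,\gamma_l\norm{g_l-g_j}\big)=\bigO(\Delta^2).
\]
If $a_t-a_j>1$, both estimates hold because all values, gradients and iterates are bounded. By \eqref{eq:separation}, the conditions of Lemma~\ref{lem:whitney} hold for $j<t$ with $\Lambda=\bigO(1)$. Exchanging $j$ and $t$ changes the absolute value of the remainder by at most $\norm{g_t-g_j}\norm{\theta_t-\theta_j}$, so they hold for all pairs.

The resulting loss has $M=\bigO(1)$. On the simplex we may take $G=2+\sqrt2M$, and $h_0\le\sqrt2G$. The algorithm applied to this loss produces exactly the iterates $\theta_t$, and $\G(\theta_t)=\Gamma_t\ge T^{-1/3}/4$ by \eqref{eq:gapstep}. \qed

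\end{document}
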